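# Minimax Optimal Transfer Learning with Adaptive Regularizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear classifier trained on few examples benefits from knowing which features tend to carry large weights. Rückert and Kloft proposed to learn this from related tasks, and bounded the approximation error of an ellipsoidal regularizer built from the moments of the source classifiers. In this paper, we determine the optimal guarantee in their model. We replace the ellipsoid by an Orlicz ball and bound the regret on the target task by an explicit function of the distributions of the individual weight magnitudes. A lower bound for all learning algorithms shows that this function is the minimax rate for every admissible family of such distributions, and for all numbers of features, source tasks and target examples. There is no logarithmic gap, and the method does not need to know the distributions. We also sharpen the bound for the original regularizer.

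**Keywords:** transfer learning, regularization, minimax rates.

## 1 Introduction

When features outnumber training examples, the regularizer largely decides how well a linear classifier generalizes. Classifiers from earlier tasks can guide its choice, since they show which features have been useful. They give only a partial picture, however. Some features matter only occasionally, and others have not mattered yet. A theory of transfer should quantify what both kinds of uncertainty cost.

In this paper we do so in the model of Rückert and Kloft [14], where tasks are drawn i.i.d. as in Baxter [1]. With $m$ features, $p$ source tasks and an $L$-Lipschitz loss, their main theorem bounds the approximation error of a $q$th-moment ellipsoid of scale $b$ by

$$
Lm\left[\frac1\epsilon\left(\frac{q^q}{(q+1)^{q+1}\,b}+\sqrt{\frac{\ln(m/\delta)}{2p}}\right)\right]^{1/q}, \tag{1}
$$

where $\delta$ and $\epsilon$ are confidence parameters. The estimation error from $n$ target examples is $O(Lb/\sqrt n)$. For $q=1$, the best $b$ therefore gives a total of order $\sqrt m\,n^{-1/4}+m\sqrt{\ln m/p}$.

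Better guarantees are available for other methods. The closest transfer result we know is due to Khodak, Balcan and Talwalkar [6], who learn a diagonal quadratic regularizer for convex losses with a remainder that is linear in $m$. Without transfer, $\ell_1$ regularization costs a factor $\sqrt{\ln m}$ [5,8]. Parameter-free online learning [17,9] can exploit a *given* prior over features [3], and Denevi et al. [4] use parameter-free methods to learn a common bias. Matching bounds for transfer are known in other models, such as Gaussian regression [7] and support recovery [20]. To our knowledge, the optimal regret for transferring feature weights under arbitrary data distributions has not been determined.

We make the following contributions:

- We give a moment-based regularizer whose expected regret is at most $66L\Psi+13/\sqrt n$ for every task distribution. The quantity $\Psi$, defined in (2), depends only on the marginal distributions of the weight magnitudes. It can be small uniformly in $m$.
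- We show that, for the ramp loss, $\min\{1,\Psi\}$ is the minimax rate for each admissible family of marginals separately. The lower bound covers learners that know the family and use nonlinear predictors.
- For the regularizer of [14] itself, we reduce the dependence on the source tasks in (1) from $m(\ln m/p)^{1/(2q)}$ to $\min\{m/p,\sqrt{m/p}\}$, at fixed confidence levels.

## 2 Adapting the Regularizer to the Source Tasks

We begin with the model. A task is a distribution $P$ on $[-1,1]^m\times\{-1,+1\}$, where $m\ge2$. The loss $\ell:\mathbb R\to[0,1]$ is $L$-Lipschitz. The *minimizer* of a task is the vector that minimizes $\mathbb E_P\,\ell(y\,w^\top x)$ subject to $\|w\|_2\le1$. As in [14] we assume that it is unique, although our upper bounds need only a fixed rule for breaking ties.

The $p\ge0$ source tasks and the target task are drawn i.i.d. from an unknown distribution $\mathcal T$. We write $S$ for the collection of source tasks. Following [14], a source task is identified with its data set, so the source minimizers $w^1,\dots,w^p$ are available. From the target task we observe $n$ i.i.d. examples (this number is called $n^\circ$ in [14]). Its expected error, empirical error and minimizer are denoted by $\mathrm{er}$, $\widehat{\mathrm{er}}$ and $w^*$.

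We summarize the sources by a smoothed first moment. Let $z^i=|w^i|/\|w^i\|_1$, with absolute values taken elementwise, and let $z^i$ be the uniform probability vector if $w^i=0$. Put

$$
\pi_j=\frac1{2m}+\frac1{2p}\sum_{i=1}^p z^i_j ,
$$

or $\pi_j=1/m$ if $p=0$.

**Moment-based Orlicz Regularizer**

$$
\|w\|_\pi=\inf\Big\{b>0:\ \sum_{j=1}^m|w_j|\sqrt{\ln\Big(1+\frac{|w_j|}{b\pi_j}\Big)}\le b\Big\},\qquad
B_b=\{w:\|w\|_2\le1,\ \|w\|_\pi\le b\}. \tag{B}
$$

**Transfer Learning Method**

$$
\hat w\in\operatorname*{argmin}_{\|w\|_2\le1}\ \widehat{\mathrm{er}}(w)+\frac{11L}{\sqrt n}\|w\|_\pi. \tag{T}
$$

Appendix A shows that $\|\cdot\|_\pi$ is a norm. Unlike an ellipsoid, it charges only a logarithmic premium for a weight that is much larger than the sources suggest. We take the shape of this penalty from parameter-free regret bounds [9,17], in particular the coordinate-wise bound of Cutkosky and Orabona [3, Theorem 5]. The idea of setting the feature weights from source moments is that of [14].

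## 3 Theoretical Analysis

**Performance measure.** We study the regret $\mathrm{er}(\hat w)-\mathrm{er}(w^*)$ and split it into an estimation error and the approximation error

$$
\mathrm{er}_a(b)=\min_{w\in B_b}\mathrm{er}(w)-\mathrm{er}(w^*).
$$

The *profile* of $\mathcal T$ is the family $Q=(Q_1,\dots,Q_m)$ of nonincreasing quantile functions

$$
Q_j(u)=\inf\{s\ge0:\Pr[|w_j^*|>s]\le u\},\qquad 0<u<1.
$$

On an enlarged probability space we may write $|w_j^*|=Q_j(U_j)$, with $U_j$ uniform on $(0,1)$. Define

$$
\mu_j=\int_0^1Q_j,\qquad \rho_j=\int_0^{1/(p+1)}Q_j,\qquad
\varphi_n(u)=\min\Big\{1,\sqrt{\frac{\ln(e/u)}n}\Big\}.
$$

For the analysis, number the features so that $\rho_1\ge\dots\ge\rho_m$. Our rate is

$$
\Psi=\underbrace{\sum_{j=1}^m\int_0^1Q_j(u)\varphi_n(u)\,du}_{\Psi_1}
+\underbrace{\sum_{j=1}^m\rho_j\,\varphi_n(j/m)}_{\Psi_2}. \tag{2}
$$

The term $\Psi_1$ is the cost of features whose relevance varies between tasks. The term $\Psi_2$ is the cost of locating weight that the sources have not revealed, and is a sorted $\ell_1$ norm [2] of $\rho$. The decreasing order maximizes the second sum over all numberings, so $\Psi$ is monotone in $Q$. Below, $\lesssim$ and $\gtrsim$ hide absolute constants.

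### 3.1 Estimation Error

Here the sources and the target task are fixed, and only the target sample is random. The ball $B_b$ has estimation error $O(Lb/\sqrt n)$, as does the ellipsoid of [14].

**Theorem 1.** *For every $b\ge0$,*

$$
\mathbb E\sup_{w\in B_b}\big(\mathrm{er}(w)-\widehat{\mathrm{er}}(w)\big)\le\frac{10Lb}{\sqrt n}. \tag{3}
$$

*For each fixed $v$ with $\|v\|_2\le1$, with probability at least $1-\eta$,*

$$
\mathrm{er}(\hat w)\le\mathrm{er}(v)+\frac{11L\|v\|_\pi+11+\sqrt{2\ln(2/\eta)}}{\sqrt n}.
$$

*Moreover, $\mathbb E\,\mathrm{er}(\hat w)\le\mathrm{er}(v)+(11L\|v\|_\pi+13)/\sqrt n$.*

The argument is standard and is given in Appendix A.

### 3.2 Approximation Error

By Theorem 1, it remains to control

$$
\Delta=\min_{b\ge0}\Big(\mathrm{er}_a(b)+\frac{Lb}{\sqrt n}\Big).
$$

The following is our main upper bound. It makes no assumption on $\mathcal T$.

**Theorem 2.** *For the regularizer (B), $\mathbb E\Delta\le6L\Psi$. With probability at least $1-\delta$ over the sources, and then with probability at least $1-\epsilon$ over the target task,*

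$$
\Delta\le\frac{48L\ln(4/\delta)}{\epsilon}\,\Psi. \tag{4}
$$

*On this event, the right-hand side also bounds $\mathrm{er}_a(b)$ for every $b\ge48\sqrt n\,\Psi\ln(4/\delta)/\epsilon$.*

The proof uses the rank of each target weight among the source weights, as in conformal prediction [19]. The next lemma is a variant of the classical linear bounds for uniform order statistics [16]. Its last assertion lets us avoid a union bound over the features.

**Lemma 1.** *Let $\zeta^1,\dots,\zeta^p,\zeta^*$ be i.i.d. real random variables and $R=\#\{i:\zeta^i\ge\zeta^*\}$. For all integers $k\ge0$ we have $\Pr[R\le k]\le(k+1)/(p+1)$ and*

$$
\Pr[R\le k\mid\zeta^1,\dots,\zeta^p]\le\frac{\xi+4k}{p+1}, \tag{5}
$$

*where $\xi\ge4$ is a function of $\zeta^1,\dots,\zeta^p$ with $\mathbb Ee^{\xi/8}\le4$. A fixed convex combination of such variables $\xi$, however they depend on each other, is at most $8\ln(4/\delta)$ with probability at least $1-\delta$.*

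*Proof.* Write the variables as one nonincreasing function of independent uniform variables $U^1,\dots,U^p,U^*$. Then $R\ge\#\{i:U^i\le U^*\}$. This count is uniform on $\{0,\dots,p\}$, which proves the first claim.

Let $\xi$ be the smallest number that is at least $4$ and satisfies (5) for all $k$. The inequality is trivial for $k\ge p$. For $0\le k<p$, its left-hand side is at most the order statistic $U_{(k+1)}$ of $U^1,\dots,U^p$. If $t\ge4$ and $a=(t+4k)/(p+1)<1$, then

$$
\Pr[U_{(k+1)}>a]=\Pr[\mathrm{Bin}(p,a)\le k]\le2^k(1-a/2)^p\le(2/e)^ke^{-t/4}.
$$

Summing over $k$ gives $\Pr[\xi>t]\le4e^{-t/4}$. Hence $\mathbb Ee^{\xi/8}\le2+\int_2^\infty4y^{-2}dy=4$. The last claim follows from convexity of the exponential and Markov's inequality. ∎

*Proof of Theorem 2.* We may assume $\|\mu\|_1>0$. Put

$$
\beta=2(\|w^*\|_1+\|\mu\|_1),\qquad\lambda_j=\ln\Big(1+\frac{|w_j^*|}{\beta\pi_j}\Big).
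$$

Let $v_j=w_j^*$ if $\lambda_j\le n$, and $v_j=0$ otherwise. The number $b=\beta+\sum_j|v_j|\sqrt{\lambda_j}$ is at least $\beta$, so (B) gives $v\in B_b$. Since $\mathrm{er}(v)-\mathrm{er}(w^*)\le L\|v-w^*\|_1$,

$$
\frac\Delta L\le\frac\beta{\sqrt n}+\sum_j|w_j^*|\min\Big\{1,\sqrt{\lambda_j/n}\Big\}. \tag{6}
$$

Define $z^*$ from $w^*$ in the same way as $z^i$ from $w^i$. Let $R_j=\#\{i:z_j^i\ge z_j^*\}$ and $T_j=(R_j+1)/(p+1)$. For a feature with $w_j^*\ne0$ there are two cases.

If $R_j\ge1$, then $\pi_j\ge R_jz_j^*/(2p)$, so $\beta\pi_j\ge|w_j^*|R_j/p$. Since $1+p/r\le2(p+1)/(r+1)$ for $1\le r\le p$, we obtain $\lambda_j\le\ln(e/T_j)$.

If $R_j=0$, then $T_j=1/(p+1)$. Monotonicity of $Q_j$ gives $\rho_j\ge|w_j^*|\min\{U_j,T_j\}\ge|w_j^*|U_jT_j$. Also $\beta\pi_j\ge\|\mu\|_1/m\ge j\rho_j/m$. Therefore $\lambda_j\le\ln\big(2m/(jU_jT_j)\big)$.

In both cases,

$$
\min\Big\{1,\sqrt{\lambda_j/n}\Big\}\le\varphi_n(U_j)+\varphi_n(T_j)+\mathbf 1[R_j=0]\,\varphi_n(j/m). \tag{7}
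$$

Let $\xi_j$ be the variable that Lemma 1 provides for $R_j$. As $\xi_j\ge4$, inequality (5) implies $\Pr[T_j\le t\mid S]\le\xi_jt$ for $0\le t\le1$. Since $w^*$ is independent of $S$,

$$
\mathbb E\big[|w_j^*|\mathbf 1[T_j\le t]\,\big|\,S\big]
\le\xi_j\int_0^\infty\min\{\Pr[|w_j^*|>s],t\}\,ds=\xi_j\int_0^tQ_j. \tag{8}
$$

For $t=1/(p+1)$, this bounds the contribution of the last term of (7) by $\xi_j\rho_j\varphi_n(j/m)$. The superlevel sets of $\varphi_n$ are intervals $(0,t]$. Integrating (8) over them gives $\mathbb E[|w_j^*|\varphi_n(T_j)\mid S]\le\xi_j\int Q_j\varphi_n$. Finally, $\mathbb E\beta/\sqrt n=4\|\mu\|_1/\sqrt n\le4\Psi_1$. Substitution into (6) yields

$$
\mathbb E[\Delta\mid S]\le6L\sum_j\xi_j\Big(\int_0^1Q_j\varphi_n+\rho_j\varphi_n(j/m)\Big).
$$

By Lemma 1, the right-hand side is at most $48L\Psi\ln(4/\delta)$ with probability at least $1-\delta$. Markov's inequality now gives (4).

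Unconditionally we have $\Pr[T_j\le t]\le t$, so the same calculation with $1$ in place of $\xi_j$ gives $\mathbb E\Delta\le6L\Psi$. The assertion for fixed $b$ holds because $\mathrm{er}_a$ is nonnegative and nonincreasing. ∎

Lemma 1 also improves (1) without a change of regularizer. For $p\ge1$, the ellipsoid of [14] is $\{w:\sum_jw_j^2/\hat\mu_j^2\le b^2\}$ with $\hat\mu=\frac1p\sum_i|w^i|^q$, where $\hat\mu_j=0$ forces $w_j=0$.

**Theorem 3.** *Let $q\ge1$ and $b>0$. With probability at least $1-\delta$ over the sources, and then at least $1-\epsilon$ over the target task, the approximation error of this ellipsoid is at most*

$$
\frac L\epsilon\Big(\sum_j\min\{\mu_j,4b^{-1/q}\}+8\ln\frac4\delta\,\sum_j\rho_j\Big).
$$

*Furthermore, $\sum_j\rho_j\le\min\{m/(p+1),\sqrt{m/(p+1)}\}$.*

*Proof.* Apply Lemma 1 to the magnitudes $|w_j^i|$, and let $N_j(s)=\#\{i:|w_j^i|>s\}$. If $|w_j^*|>s$, its rank $R$ is at most $N_j(s)$. Thus $F_j(s)=\Pr[|w_j^*|>s]$ is at most $(\xi_j+4N_j(s))/(p+1)$. Since also $F_j(s)\le\xi_jF_j(s)$,

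$$
F_j(s)\le\frac{4N_j(s)}p+\xi_j\min\Big\{F_j(s),\frac1{p+1}\Big\}.
$$

Integration over $s$ and Jensen's inequality give $\mu_j\le4\hat\mu_j^{1/q}+\xi_j\rho_j$.

Set to zero the coordinates of $w^*$ with $b\hat\mu_j<1$. The resulting vector lies in the ellipsoid. Given $S$, each deleted coordinate has expected magnitude $\mu_j\le\min\{\mu_j,4b^{-1/q}\}+\xi_j\rho_j$. The Lipschitz property, Lemma 1 and Markov's inequality give the first claim. The second follows from $Q_j\le1$, from $\sum_j\int Q_j^2\le1$ and from the Cauchy–Schwarz inequality. ∎

The order $m/p$ cannot be improved for this ellipsoid. Take $m\le p+2$ and the loss (9) below with $L=1/2$. Let each task consist of one example $(e_j,+1)$, where every $j\ge2$ has probability $1/(p+1)$ and $j=1$ has the remaining probability. An unseen feature causes approximation error $1/2$. The expected approximation error is therefore at least $(m-1)/(2e(p+1))$ for every $b$.

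### 3.3 A Matching Lower Bound

We now show that no method improves on the rate $\Psi$. We use the ramp loss

$$
\ell(t)=\tfrac12\big(1-\operatorname{clip}(2Lt)\big),\qquad L\ge\tfrac12, \tag{9}
$$

where $\operatorname{clip}$ is the projection onto $[-1,1]$.

A family $Q$ of nonincreasing, right-continuous functions $(0,1)\to[0,1]$ is *admissible* if

$$
Q_1=Q_2\equiv1\qquad\text{and}\qquad\sum_{j\ge3}\int_0^1Q_j^2\le1.
$$

The second condition holds for the profile of every task distribution. The first leaves two features unrestricted, and Section 3.4 shows that it has little effect on $\Psi$.

Let $\mathfrak T(Q)$ be the class of task distributions whose profile is pointwise at most $Q$ after some renumbering of the features. Let $\mathfrak M(Q)$ be the infimum, over all learners, of the largest expected regret on $\mathfrak T(Q)$. A learner may know $Q$, inspect the source distributions completely, randomize, and return any measurable predictor.

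**Theorem 4.** *There is an absolute constant $c>0$ such that, for the loss (9), all $m\ge2$, $n\ge1$, $p\ge0$ and every admissible $Q$,*

$$
\mathfrak M(Q)\ge c\min\{1,\Psi\}.
$$

We construct hard tasks from *tables*. A table consists of a matrix $X\in[-1,1]^{D\times m}$ with rows $X_h$, labels $Y\in\{\pm1\}^D$, and a vector $v\in\mathbb R^m$. The first column of $X$ and the entry $v_1$ are zero. Row $h$ is *good* if $\|v\|_2\le1$ and $Y_hv^\top X_h\ge1$.

Put $\theta(D)=\min\{1,\sqrt{D/n}\}$ and $\gamma=\theta(D)/8$. Let $w=v+\sqrt{1-\|v\|_2^2}\,e_1$ if $\|v\|_2\le1$, and $w=e_1$ otherwise. The task of the table generates an example as follows:

- With probability $1/(2n)$, it returns the *anchor* $(w/(2L),+1)$.
- Otherwise it returns a uniformly chosen row $X_h$. The label has mean $\gamma Y_h$ if the row is good, and mean zero if it is not.

The *null task* is the task of the table with $D=1$, $X=0$, $Y=1$ and $v=0$.

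A predictor $f$ has error $\frac12(1-\mathbb E\,y\,g(x))$, where $g=\operatorname{clip}(2Lf)$. The vector $w$ attains the best possible value of $g$ at every good row and at the anchor. No other vector in the unit ball does so at the anchor. Hence $w$ is the unique minimizer, and every predictor has regret at least

$$
\frac{\gamma}{4D}\sum_{h\text{ good}}\big(1-Y_hg(X_h)\big)\ge0. \tag{10}
$$

The next lemma uses a standard change-of-measure argument, as in [15].

**Lemma 2.** *Let the target task come from a random table with $D$ rows. Suppose that $Y$ is uniform and independent of $(X,S)$, and that each row is good with probability at least $3/4$. Then every learner has expected regret at least $\theta(D)/256$.*

*Proof.* With probability at least $1/2$, independently of the table and $S$, the sample contains no anchor. Condition on this event. Let $\mathbb P$ be the joint law of the table, the sources, the sampled row indices and labels, and the learner's random seed. Let $\mathbb P_0$ be the law obtained by replacing the sampled labels with fair coins. Then $\mathrm{KL}(\mathbb P\|\mathbb P_0)\le n\gamma^2$.

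Put $G=\sum_hY_hg(X_h)$. Under $\mathbb P_0$, the vector $Y$ is independent of $(g(X_h))_h$, so $\mathbb E_0e^{tG}\le e^{t^2D/2}$. Optimizing the Donsker–Varadhan inequality $t\,\mathbb EG\le\mathrm{KL}(\mathbb P\|\mathbb P_0)+\ln\mathbb E_0e^{tG}$ over $t>0$ gives $\mathbb EG\le\gamma\sqrt{2nD}\le D/4$.

The sum in (10) is at least $D-G-2\,\#\{h\text{ not good}\}$, which has expectation at least $D/4$. The expected regret is thus at least $\gamma/32$. ∎

To obtain good rows, we choose weights that correlate with the labels. The required estimate is a consequence of known lower bounds for Rademacher tails [12]. Appendix B contains a short proof.

**Lemma 3.** *Let $Z$ be the average of $D$ independent random signs, and let $c_0=10^{-3}$.*

*(i) If $|Z|$ is written as a nonincreasing function of a uniform variable $U$, then $\mathbb E[\tilde Q(U)|Z|]\ge c_0\int_0^1\tilde Q\varphi_D$ for every nonincreasing $\tilde Q\ge0$.*

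*(ii) The maximum of $K$ independent copies of $|Z|$ has expectation at least $c_0\varphi_D(1/K)$.*

*Proof of Theorem 4.* Write $\mathfrak M=\mathfrak M(Q)$. We may draw the task distribution at random from $\mathfrak T(Q)$, since a supremum is at least an average. By (10), we may also restrict the expected regret to an event. Feature 1 always takes the role of $Q_1$.

Fix $\Gamma=10^8$, so that $c_0\Gamma\ge6\sqrt{\Gamma+1}$. In Steps 2 and 3 we construct a random vector $a$ and use $v=a/(3\sqrt{\Gamma+1})$. Then $|w_j|\le|a_j|$ for $j\ne1$. We will verify that, for every row $h$,

$$
\mathbb E[Y_ha^\top X_h]\ge c_0\Gamma,\qquad
\operatorname{Var}[Y_ha^\top X_h]\le\mathbb E\|a\|_2^2\le\Gamma+1. \tag{11}
$$

Under (11), Markov's inequality gives $\Pr[\|v\|_2>1]\le1/9$ and Chebyshev's inequality gives $\Pr[Y_hv^\top X_h<1]\le1/9$. Each row is then good with probability greater than $3/4$.

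*Step 1: an unrestricted feature.* We claim that

$$
\mathfrak M\gtrsim\frac1{\sqrt n}+\frac{\varphi_n(1/m)}{p+1}. \tag{12}
$$

For the first term, apply Lemma 2 to tasks with $D=1$, $X_1=e_2$, a uniform sign $Y$ and $v=Ye_2$.

For the second, let $D=\lceil\log_2m\rceil$. There are $2^{D-1}\le m-1$ sign vectors with first entry $+1$. Use them as columns of $X$, avoiding column 1, and let all other columns be zero. Choose one of them, with index $\kappa$, uniformly and once for all tasks. With probability $1/(p+1)$, a task draws a sign $s$, sets $Y$ to $s$ times column $\kappa$, and sets $v=se_\kappa$. Otherwise it is null.

Only features $1$ and $\kappa$ receive weight, so this distribution lies in $\mathfrak T(Q)$. With probability at least $1/(e(p+1))$, all sources are null and the target is not. On this event Lemma 2 applies, and $\ln(em)\le2D$ proves (12).

*Step 2: the term $\Psi_1$.* Given $D$ and nonincreasing functions $\tilde Q_3,\dots,\tilde Q_m$, define a random table as follows. Fill $Y$ and columns $3,\dots,m$ of $X$ with independent signs, and let columns 1 and 2 be zero. Put $Z_j=D^{-1}\sum_hY_hX_{hj}$. Using independent randomization at atoms, write $|Z_j|$ as a nonincreasing function of a uniform variable $\tilde U_j$. Set $a_1=a_2=0$ and $a_j=\operatorname{sign}(Z_j)\tilde Q_j(\tilde U_j)$ for $j\ge3$.

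The variables $Y_ha_jX_{hj}$ are independent over $j$, which gives the variance inequality in (11). By symmetry of the rows, their means are $\mathbb E[a_jZ_j]$. Lemma 3(i) therefore yields

$$
\mathbb E[Y_ha^\top X_h]\ge c_0\sum_{j\ge3}\int\tilde Q_j\varphi_D,\qquad
\mathbb E\|a\|_2^2\le\sum_{j\ge3}\int\tilde Q_j^2. \tag{13}
$$

In this step the task distribution is fixed, so $S$ is independent of the target table.

Let $\bar Q=\sum_{j\ge3}Q_j$, and let $d$ be the smallest positive integer with $\int\bar Q\varphi_d<\Gamma$. If $d\ge2$, the choice $\tilde Q_j=Q_j$ and $D=d-1$ gives a member of $\mathfrak T(Q)$ that satisfies (11). Lemma 2, or (12) if $d=1$, shows that $\mathfrak M\gtrsim\theta(d)$.

Put $H=\{u:\ln(e/u)\ge d\}$. On $H$ we have $\varphi_d=1$, and outside $H$ we have $\varphi_n\le\sqrt{d/n}\,\varphi_d$. Hence

$$
\int_H\bar Q<\Gamma,\qquad\int_{(0,1)\setminus H}\bar Q\varphi_n\le\Gamma\sqrt{d/n}. \tag{14}
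$$

We handle $H$ by concentrating its weight on a fraction of the tasks. Let $H'=\{u\in H:\bar Q(u)\ge\Gamma/\sqrt u\}$. A task draws $u\in H'$ with density $\bar Q(u)/\Gamma$ and is null with the remaining probability. This is possible by (14). Given $u$, it uses the table above with

$$
\tau=\Gamma/\bar Q(u),\qquad\tilde Q_j=Q_j(u)\mathbf 1_{(0,\tau)},\qquad D=\lfloor\ln(e/\tau)\rfloor.
$$

This distribution lies in $\mathfrak T(Q)$, because for $s\ge0$

$$
\Pr[|a_j|>s]\le\int_{H'}\frac{\bar Q(u)}\Gamma\,\tau\,\mathbf 1[Q_j(u)>s]\,du\le\int_0^1\mathbf 1[Q_j(u)>s]\,du.
$$

We have $\varphi_D=1$ on $(0,\tau)$ and $Q_j^2\le Q_j$, so (13) implies (11) given $u$. Since $\tau\le\sqrt u$, we also have $D\ge\frac14\ln(e/u)$. Applying Lemma 2 conditionally on $u$ gives $\mathfrak M\gtrsim\int_{H'}\bar Q\varphi_n$.

The remaining part satisfies

$$
\int_{H\setminus H'}\bar Q\varphi_n\le\frac\Gamma{\sqrt n}\int_0^1\sqrt{\frac{\ln(e/u)}u}\,du\lesssim\frac1{\sqrt n}.
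$$

Features 1 and 2 contribute at most $2\sqrt{2/n}$ to $\Psi_1$. Combining these bounds with (12), (14) and $\mathfrak M\gtrsim\theta(d)$ gives

$$
\mathfrak M\gtrsim\min\{1,\Psi_1\}. \tag{15}
$$

*Step 3: the term $\Psi_2$.* Let $J=\{j:3\le j\le m/4\}$ and $K_j=\lfloor\frac12\sqrt{m/j}\rfloor$. For $j\in J$ we have $K_j\ge1$ and $m/j\le16K_j^2$, so $\varphi_n(j/m)\le2\varphi_n(1/K_j)$. For $j>m/4$ we have $\varphi_n(j/m)\le2/\sqrt n$. Thus

$$
\Psi_2\le\frac{2\varphi_n(1/m)}{p+1}+2\Psi_1+2\Phi,\qquad\text{where }\ \Phi=\sum_{j\in J}\rho_j\varphi_n(1/K_j).
$$

By (12) and (15), it suffices to prove $\mathfrak M\gtrsim\min\{1,\Phi\}$.

We hide each feature $j\in J$ among $K_j$ candidates. Since $\sum_{j\in J}K_j\le m/2$, there are disjoint blocks $I_j\subset\{2,\dots,m\}$ with $|I_j|=K_j$. Draw positions $\kappa_j\in I_j$ independently and uniformly, once for all tasks. Given disjoint *cells* $C_0,\dots,C_p\subset J$ and integers $D_0,\dots,D_p\ge1$, a task is generated as follows.

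1. Draw $l\in\{0,\dots,p\}$ uniformly, and then $Y\in\{\pm1\}^{D_l}$ uniformly.
2. For each $j\in C_l$, fill the columns in $I_j$ with independent signs. Select the column with the largest absolute inner product with $Y$, breaking ties at random. Shift the block cyclically so that this column lands at $\kappa_j$.
3. For each $j\in C_l$, draw an independent uniform $\tilde U_j$. Give $a_{\kappa_j}$ the magnitude $Q_j(\tilde U_j/(p+1))$ and the sign of that inner product, with sign $+1$ at zero.

All other columns of $X$ and entries of $a$ are zero. The magnitude in item 3 has mean $(p+1)\rho_j$. Each $j$ lies in at most one cell, so

$$
\Pr[|a_{\kappa_j}|>s]\le\int_0^{1/(p+1)}\mathbf 1[Q_j(u)>s]\,du.
$$

The task distribution therefore lies in $\mathfrak T(Q)$ for every choice of positions and cells.

Given the target's index $l$, with probability at least $1/e$ no source uses that index. Condition on $l$ and on this event. We claim that $Y$ is then independent of $(X,S)$.

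Indeed, $Y$ is independent of the cells, the source indices and $S$. Given all of these and $Y$, the positions $\kappa_j$ with $j\in C_l$ are still independent and uniform, since the sources involve only other cells. Each cyclic shift in item 2 is thus uniform and independent of the unshifted columns. Consequently the shifted blocks consist of independent signs, whatever the value of $Y$. This proves the claim.

We now make two choices of cells. Let $d$ now denote the smallest positive integer with $\sum_{j\in J}\rho_j\varphi_d(1/K_j)<\Gamma$.

For the first choice, suppose $d\ge2$. Assign each $j\in J$ to a uniformly random cell, independently of everything else, and put $D_l=d-1$ for all $l$. With the assignment included in the randomness, the contributions of different $j$ to $Y_ha^\top X_h$ are independent. By symmetry of the rows and Lemma 3(ii), the $j$th contribution has mean at least $c_0\rho_j\varphi_{d-1}(1/K_j)$. Its second moment is $\mathbb Ea_{\kappa_j}^2=\int_0^{1/(p+1)}Q_j^2$. Hence (11) holds. Lemma 2, or (12) if $d=1$, gives $\mathfrak M\gtrsim\theta(d)$.

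Put $J'=\{j\in J:\ln(eK_j)\ge d\}$. As in (14),

$$
\sum_{j\in J'}\rho_j<\Gamma,\qquad\sum_{j\in J\setminus J'}\rho_j\varphi_n(1/K_j)\le\Gamma\sqrt{d/n}. \tag{16}
$$

For the second choice, give $j$ the mass $(p+1)\rho_j\le1$. Go through $J'$ in increasing order and close a cell as soon as its mass reaches $\Gamma$. Each closed cell has mass in $[\Gamma,\Gamma+1)$, and the leftover indices have mass less than $\Gamma$. By (16) there are at most $p$ closed cells. For each of them set $D_l=\lfloor\min_{j\in C_l}\ln(eK_j)\rfloor$. Leave the other cells empty, with $D_l=1$.

In a closed cell $\varphi_{D_l}(1/K_j)=1$. Independence over $j$, Lemma 3(ii) and $Q_j^2\le Q_j$ again give (11). Lemma 2 yields

$$
\mathfrak M\gtrsim\frac1{p+1}\sum_{l\text{ closed}}\theta(D_l).
$$

Because $K_j$ is nonincreasing, every index after the closed cell $l$ has $\ln(eK_j)\le2D_l$. We use this to bound each later cell, and the leftover indices, in terms of the preceding cell. For the first group we use $K_j\le m$. With (12), this gives

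$$
\sum_{j\in J'}\rho_j\varphi_n(1/K_j)\le\frac{\Gamma+1}{p+1}\Big(\varphi_n(1/m)+\sqrt2\sum_{l\text{ closed}}\theta(D_l)\Big)\lesssim\mathfrak M.
$$

Together with (16) and $\mathfrak M\gtrsim\theta(d)$, this proves $\mathfrak M\gtrsim\min\{1,\Phi\}$. ∎

### 3.4 Discussion

Theorems 1, 2 and 4 together characterize the regret.

**Corollary 1.** *For every task distribution and every $L$-Lipschitz loss with values in $[0,1]$, the method (T) satisfies*

$$
\mathbb E[\mathrm{er}(\hat w)-\mathrm{er}(w^*)]\le66L\Psi+\frac{13}{\sqrt n}.
$$

*For the loss (9) and every admissible $Q$,*

$$
c\min\{1,\Psi\}\le\mathfrak M(Q)\le(66L+13)\min\{1,\Psi\},
$$

*and (T) attains the upper bound without knowing $Q$.*

*Proof.* By Theorem 1 the expected regret is at most $11\,\mathbb E\Delta+13/\sqrt n$, and Theorem 2 bounds $\mathbb E\Delta$. The second claim follows from Theorem 4, because $\Psi$ is monotone, the regret is at most $1$, and $\Psi\ge1/\sqrt n$ for admissible $Q$. ∎

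**The two unrestricted features.** Any profile becomes admissible when two of its functions are replaced by $1$. This increases $\Psi$ by at most $2\sqrt{2/n}+2\varphi_n(1/m)/(p+1)$. If the minimizers have unit norm, the increase is at most a constant multiple of $\Psi$.

To see this, note that then $\sum_j\int Q_j^2=1$, so $\Psi\ge1/\sqrt n$. Order the features by decreasing $\mu_j$. One of three regions of pairs $(j,u)$ carries at least a third of $\sum_j\int Q_j^2$:

- If it is $j\le\sqrt m$, then $\rho_j\ge\mu_j/(p+1)$ gives $\Psi_2\ge\varphi_n(m^{-1/2})/(3(p+1))$.
- If it is $u\le m^{-1/4}$, then $\Psi_1\ge\varphi_n(m^{-1/4})/3$.
- On the remaining region, $Q_j(u)\le\|\mu\|_1/(ju)\le\|\mu\|_1m^{-1/4}$. This forces $\|\mu\|_1^2\ge m^{1/4}/3$, and $\Psi_1\ge\|\mu\|_1/\sqrt n$.

In each case $\Psi\gtrsim\varphi_n(1/m)/(p+1)$.

**Bounded moments and sparsity.** Rückert and Kloft also study assumptions on moments and on the number of informative features. For assumptions of this kind the minimax rate has a closed form. In the next statement, minimax rates refer to the loss (9) with fixed $L$.

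**Corollary 2.** *(i) If $\mathbb E|w_j^*|^2\le\sigma_j^2$ after some renumbering, where $1\ge\sigma_1\ge\dots\ge\sigma_m\ge0$, then*

$$
\Psi\le\sqrt{\frac2n}\sum_j\sigma_j+\sum_j\min\Big\{\frac{\sigma_j}{\sqrt{p+1}},\frac1{p+1}\Big\}\varphi_n(j/m). \tag{17}
$$

*If $\sigma_1=\sigma_2=1$ and $\sum_{j\ge3}\sigma_j^2\le1$, the right-hand side, truncated at $1$, is the minimax rate of this class.*

*(ii) If all minimizers are supported on one unknown set of $k\ge2$ features, the minimax rate is*

$$
\min\Big\{1,\ \sqrt{\frac kn}+\min\Big\{\frac k{p+1},\sqrt{\frac k{p+1}}\Big\}\varphi_n(k/m)\Big\}.
$$

*Proof.* Inequality (17) follows from the Cauchy–Schwarz inequality, $Q_j\le1$ and $\int_0^1\ln(e/u)\,du=2$. For the lower bound, apply Theorem 4 twice. For $j\ge3$, the choice $Q_j\equiv\sigma_j$ gives the first term, and $Q_j=\min\{1,\sigma_j\sqrt{p+1}\}\mathbf 1_{(0,1/(p+1))}$ gives the second.

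For the upper bound in (ii), use (17) with the true second moments, which sum to at most $1$. Then apply the Cauchy–Schwarz inequality with $\sum_{j\le k}\varphi_n(j/m)^2\le2k\varphi_n(k/m)^2$, a consequence of $k!\ge(k/e)^k$. For the lower bound, use (i) with $\sigma_j=k^{-1/2}$ for $3\le j\le k$ and $\sigma_j=0$ for $j>k$. ∎

**Comparison with earlier bounds.** We treat $L$ and the confidence levels as constants.

With $k$ informative features, the bound of [14, Corollary 1] is at least of order $\sqrt k\,n^{-1/4}$, however many sources there are. Corollary 2 gives $\sqrt{k/n}$ once $p\ge\ln(em/k)$.

The bound of [6, Theorem 4.1] competes with the best diagonal quadratic regularizer. For sign-symmetric minimizers and gradient coordinates of order one, its leading term per example is $\sum_j\sigma_j/\sqrt n$, where $\sigma_j^2=\mathbb E|w_j^*|^2$. Its remainder is at least of order $mp^{-2/5}/\sqrt n$. In (17) the remainder is at most

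$$
\min\Big\{\sqrt{\frac{2m}{n(p+1)}},\ \frac{\sum_j\sigma_j}{\sqrt{p+1}}\Big\},
$$

and our leading term $\Psi_1$ can be much smaller than $\sum_j\sigma_j/\sqrt n$. Their method also learns a center and adapts to gradient sizes, which ours does not.

The $\ell_1$ bounds of [5,8] have order $(\|\mu\|_1\sqrt{\ln m}+1)/\sqrt n$. Splitting the integrals in (2) at $u=m^{-2}$ shows that

$$
\frac{\|\mu\|_1}{\sqrt n}\le\Psi\le3\|\mu\|_1\sqrt{\frac{\ln(em)}n}+\sqrt{\frac2n}.
$$

Our guarantee is thus never worse in order. These inequalities also show that, on the classes $\mathfrak T(Q)$, transfer can improve the minimax regret by at most a factor of order $\sqrt{\ln m}$.

For an example that separates the bounds, let $w^*=\pm e_j$ with probability proportional to $j^{-3/2}$. The leading term for diagonal quadratic regularizers is then of order $m^{1/4}/\sqrt n$, and the $\ell_1$ bound is of order $\sqrt{\ln m/n}$. Both become vacuous as $m$ grows. Here $Q_j=\mathbf 1_{(0,\mu_j)}$, and (2) gives

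$$
\Psi\lesssim n^{-1/2}+(p+1)^{-1/3}\varphi_n(1/m)\le n^{-1/2}+(p+1)^{-1/3}
$$

in every dimension.

## 4 Algorithmic Details

The vector $\pi$ is computed in $O(pm)$ operations, and $\|w\|_\pi$ is found by a scalar bisection. A bounded loss generally makes (T) nonconvex. For the hinge loss $\ell(t)=\max\{0,1-t\}$, the same rate can be obtained by convex optimization and validation. In this section, errors and minimizers refer to the hinge loss.

**Algorithm 1.** *Transfer with the regularizer (B) and the hinge loss*

1. **Input:** the source minimizers, $n$ target examples for training and $n$ for validation.
2. Compute $\pi$.
3. For $b=1,\dots,\lceil\sqrt n\rceil$, minimize the training error over the convex set $B_b$. Call the solution $\hat w_b$ and put $f_b(x)=\operatorname{clip}(\hat w_b^\top x)$.
4. **Output** the $f_b$ that minimizes the validation error plus $2b/\sqrt n$.

**Proposition 1.** *The expected hinge regret of Algorithm 1 is at most $72\Psi+13/\sqrt n$.*

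*Proof.* The proofs of (3) and Theorem 2 do not use boundedness of the loss. Clipping does not increase the hinge loss, so for fixed tasks

$$
\mathbb E\,\mathrm{er}(f_b)-\mathrm{er}(w^*)\le\mathrm{er}_a(b)+10b/\sqrt n.
$$

The clipped losses lie in $[0,2]$. By Hoeffding's inequality, $\mathrm{er}(f_b)$ exceeds its penalized validation error by more than $t/\sqrt n$ with probability at most $e^{-2b^2-t^2/2}$. Summing over $b$ and integrating over $t\ge0$ bounds the expected largest excess by $1/\sqrt n$.

The expected regret is therefore at most $\min_b(\mathrm{er}_a(b)+12b/\sqrt n)+1/\sqrt n$, with $b$ ranging over the grid. Since $\Delta\le\mathrm{er}_a(0)\le1$, the radius that attains $\Delta$ is at most $\sqrt n$. Rounding it up to the grid gives the bound $12\Delta+13/\sqrt n$. Now apply Theorem 2. ∎

## 5 Discussion and Conclusion

We have determined the minimax regret for transferring feature relevance in the model of [14], as a function of the marginal distributions of the weight magnitudes. Although the rate depends on these distributions in full, one vector of first moments suffices to attain it. The penalty must grow only slightly faster than linearly, so that unexpectedly large weights remain affordable.

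The bounds match for the ramp loss with a fixed Lipschitz constant, and we have not determined the optimal dependence on $L$. Like [14], we treat the source minimizers as known. Information beyond the marginal magnitudes, such as common signs or dependence between features, may permit smaller regret. It remains open how the rate changes when each source task supplies only a few examples.

## A Proof of Theorem 1

Let $\psi(t)=t\sqrt{\ln(1+t)}$. With $y=\ln(1+t)$ we have $\psi'(t)=\sqrt y+(1-e^{-y})/(2\sqrt y)$. This increases with $y$, because $1-e^{-y}\le y$. Hence $\psi$ is convex. The condition in (B) reads $\sum_j\pi_j\psi(|w_j|/(b\pi_j))\le1$, so $\|\cdot\|_\pi$ is a Luxemburg norm [13].

For $t,g\ge0$,

$$
tg\le\psi(t)+ge^{g^2}\le\psi(t)+e^{-1/2}e^{3g^2/2}. \tag{18}
$$

The first inequality holds because either $g\le\sqrt{\ln(1+t)}$ or $t<e^{g^2}$. The second uses $g^2\le e^{g^2-1}$.

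Fix the sample and let $s_1,\dots,s_n$ be independent signs. The variables $G_j=n^{-1/2}\sum_is_iy_ix_{ij}$ satisfy $\mathbb Ee^{\lambda G_j}\le e^{\lambda^2/2}$. Averaging over a centered Gaussian $\lambda$ of variance $3/4$ gives $\mathbb Ee^{3G_j^2/8}\le2$. For $b>0$, apply (18) with $t=|w_j|/(b\pi_j)$ and $g=|G_j|/2$ to obtain

$$
\mathbb E\sup_{w\in B_b}\sum_jw_jG_j\le2b\Big(1+e^{-1/2}\sum_j\pi_j\,\mathbb Ee^{3G_j^2/8}\Big)\le5b.
$$

The contraction inequality [11] states that $\mathbb E\sup_{t\in A}\sum_is_i\ell(t_i)\le L\,\mathbb E\sup_{t\in A}\sum_is_it_i$ for bounded $A\subset\mathbb R^n$. Together with symmetrization, which costs a factor $2$, it proves (3).

The rest is structural risk minimization [18]. Changing one example changes the supremum in (3) by at most $1/n$. By McDiarmid's inequality [10], the supremum exceeds its mean by more than $\sqrt{\ln(1/\eta')/(2n)}$ with probability at most $\eta'$. Apply this with $b=k/L$ and $\eta'=2^{-k-1}\eta$ for all integers $k\ge1$. Choosing $k=\lfloor L\|w\|_\pi\rfloor+1$, we find that with probability at least $1-\eta/2$ every $w$ in the unit ball satisfies

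$$
\mathrm{er}(w)\le\widehat{\mathrm{er}}(w)+\frac{11L\|w\|_\pi+11+\sqrt{\ln(2/\eta)/2}}{\sqrt n}.
$$

By Hoeffding's inequality, $\widehat{\mathrm{er}}(v)\le\mathrm{er}(v)+\sqrt{\ln(2/\eta)/(2n)}$ with probability at least $1-\eta/2$. Comparing the objective (T) at $\hat w$ and at $v$ gives the second claim. The bound in expectation follows from $\int_0^1\sqrt{2\ln(2/\eta)}\,d\eta\le\sqrt{2(1+\ln2)}<2$. ∎

## B Proof of Lemma 3

We first show that, for $0<u\le1$,

$$
\Pr[Z\ge\varphi_D(u)/5]\ge e^{-4}u. \tag{19}
$$

A sum of $s$ independent signs has second moment $s$ and fourth moment at most $3s^2$. By the Paley–Zygmund inequality and symmetry, it is at least $\sqrt s/2$ with probability at least $3/32>e^{-3}$.

Split the $D$ signs into $k=\min\{D,\lceil\ln(e/u)/3\rceil\}$ blocks, each of size at least $D/(2k)$. With probability at least $e^{-3k}\ge e^{-4}u$, every block attains the bound above. In that case $Z\ge\sqrt{k/(8D)}\ge\varphi_D(u)/5$, which proves (19).

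For (i), write $|Z|=r(U)$ with $r$ nonincreasing. By (19) and continuity of $\varphi_D$, we have $r(e^{-4}u)\ge\varphi_D(u)/5$ for $0<u<1$. Therefore

$$
\int_0^1\tilde Q\,r\ge\frac{e^{-4}}5\int_0^1\tilde Q(e^{-4}u)\varphi_D(u)\,du\ge c_0\int_0^1\tilde Q\varphi_D.
$$

For (ii), apply (19) with $u=1/K$. The maximum is at least $\varphi_D(1/K)/5$ with probability at least $1-(1-e^{-4}/K)^K\ge e^{-4}/2$. Since $e^{-4}/10>c_0$, the claim follows. ∎
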